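# Online Portfolio Selection with Finite Market Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to compete with the best constant rebalanced portfolio over $n$ assets when the market has only finitely many shares to sell. Prices and convex transaction costs may both be adversarial. We give an algorithm with regret $\frac{n-1}{2}\log\log N+O(1)$ against portfolios whose nonzero weights are bounded below, where $N$ bounds its own share holdings as a multiple of its initial position. Bounded daily volume therefore lowers the minimax regret from $\frac{n-1}{2}\log T$ to $\frac{n-1}{2}\log\log T$, and a finite number of shares outstanding makes it bounded in $T$. We prove lower bounds that match both rates up to an additive constant. For bounded volume, per-asset costs and bounded returns, the minimax regret against all constant rebalanced portfolios is $\Theta(n\log\log T)$ as $T\to\infty$.

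## 1 Introduction

The universal portfolio of Cover [1991] competes with the best constant rebalanced portfolio without any model of prices. The minimax regret of this problem is $\frac{n-1}{2}\log T+O_n(1)$ [Ordentlich and Cover, 1998]. Motivated by the market impact that large funds face, Brown and Zhang obtain regret $O(n\log T)$ under adversarial transaction costs. Their rate is optimal because their adversary may offer unlimited free trading. Their theory charges costs per unit of wealth, but in their experiments, as in real markets, a strategy becomes more expensive as the fund running it grows.

In this paper, we ask what that dependence on size does to the regret. Rebalancing earns money by converting volatility into shares, so a market with few shares to sell limits the volatility that anyone can exploit. This suggests that learning should become cheaper. However, quoted prices may still fluctuate forever, costs can make the benchmark's log-wealth non-concave and sharply peaked, and the learner's candidate portfolios compete for the same liquidity.

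We show that regret nonetheless falls exponentially. Our algorithm lets its candidate portfolios trade at an internal market-clearing price. It also funds auxiliary accounts which would accumulate many shares if that price were volatile or predictable. A bound on holdings rules out both possibilities, and this forces nearby candidates to earn similar wealth.

### 1.1 Our Contributions

**Regret in terms of holdings.** For arbitrary prices and convex costs, our regret is doubly logarithmic in the number of shares the algorithm has held (Theorem 1). The algorithm knows neither this number nor $T$.

**Optimal rates.** Against portfolios whose nonzero weights are at least a fixed $\delta$, we determine the minimax regret up to an additive constant, both under a volume limit and under a position limit (Theorems 2–4). In the second case it is bounded for all time.

**Unrestricted benchmarks.** Under a volume limit, with per-asset costs and bounded returns, the restriction on weights can be removed at a loss of at most a factor of three in the leading term (Theorem 2).

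**Negative results.** The dependence on $\delta$ in Theorem 1 is optimal (Theorem 5). The algorithms of Blum and Kalai [1997] and of Brown and Zhang still suffer regret $\log T-O(1)$ under bounded volume (Theorem 6).

### 1.2 Related Work

**Universal portfolios.** Blum and Kalai [1997] obtain logarithmic regret under percentage fees by averaging portfolios and netting their trades. The algorithm UP-M of Brown and Zhang extends this to monotone Lipschitz costs, and we build on the same averaging idea. Recent work without costs makes the rate $O(n\log T)$ efficient [Jézéquel et al., 2022, Jouanne et al., 2026]. Closest to our bound is Hazan and Kale [2015], whose regret, for bounded returns and no costs, is logarithmic in the quadratic variation of returns. That variation can be $\Theta(T)$ in our markets. We know of no earlier regret bound that exploits capacity.

**Frictions and rebalancing gains.** Shadow prices are a standard tool for transaction costs [Jouini and Kallal, 1995]. Guasoni and Rásonyi [2015] develop them for superlinear frictions, under which profits do not scale. The identity relating rebalancing gains to volatility comes from stochastic portfolio theory [Fernholz and Shay, 1982, Pal and Wong, 2013].

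**Fixed points and lower bounds.** Our clearing step is an equilibrium in the sense of Arrow and Debreu [1954]. Choosing prices by a fixed point so that a family of bettors cannot grow rich is the idea behind defensive forecasting [Vovk et al., 2005] and logical induction [Garrabrant et al., 2016]. We organize the bettors by standard chaining. Our lower bounds adapt the estimation argument of Rissanen [1984], and the bisection in Theorem 5 resembles lower bounds for logistic regression [Foster et al., 2018].

### 1.3 Notation

We write $\Delta(n)$ for the simplex, $u$ for its uniform point, $e_i$ for a basis vector and $\otimes$ for the coordinatewise product. Inequalities, quotients, logarithms and exponentials of vectors are also coordinatewise. We set
$$\operatorname{osc}(v)=\max_i v_i-\min_i v_i,\qquad A(y)=\log\sum_i e^{y_i},\qquad b(y)=\nabla A(y)=\frac{e^y}{\sum_i e^{y_i}}.$$
Subscripts on $O(\cdot)$ list the parameters on which the constant depends.

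## 2 Setting

Holdings are counted in shares, with units chosen so that $h_0=\mathbf 1$. In round $t$ the adversary reveals prices $p_t\in\mathbb R^n_{>0}$ and a cost function $C_t:\mathbb R^n\to[0,\infty]$. A trade $q\in\mathbb R^n$ is *affordable* if $p_t^\top q+C_t(q)\le 0$. A sequence of holdings is *feasible* if, in every round,
$$0\le h_t\le h_{t-1}+q_t\quad\text{for some affordable } q_t .$$
Wealth is $W_T=p_T^\top h_T$. Each trader pays for its own orders, so proportional costs depend on its size. Impact is temporary: trades do not alter later prices or costs.

A feasible sequence is *rebalanced to* $x\in\Delta(n)$ if $p_t\otimes h_t$ is a multiple of $x$ for all $t\ge1$. Let $W_T(x)$ be the supremum of the wealth of such sequences. Let $\Delta_\delta$ consist of the portfolios whose nonzero weights are at least $\delta$, and define
$$\operatorname{Reg}_\delta(T)=\sup_{x\in\Delta_\delta}\log W_T(x)-\log W_T .$$
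Thus $\operatorname{Reg}_0$ is the usual regret. We study two forms of finite capacity, each of which binds the learner and the benchmark alike.

- **Volume limit $V\ge1$:** every affordable trade satisfies $q\le V\mathbf 1$.
- **Position limit $N\ge 1$:** feasibility also requires $h_t\le N\mathbf 1$. For example, a fund that starts with a $1/N$ fraction of each company cannot come to own more than all of it.

## 3 Doubly Logarithmic Regret with Adversarial Transaction Costs

We assume throughout that marginal prices worsen with trade size, as they do in an order book. This is the marginal form of the monotonicity condition of Brown and Zhang. We need neither a Lipschitz bound nor a per-asset decomposition.

**Assumption 1 (Convex Costs).** *Each $C_t$ is convex and lower semicontinuous, with $C_t(0)=0$.*

Averages of feasible sequences are then feasible. We run one *sub-fund* for each nonempty $J\subseteq[n]$, holding only assets in $J$, and average the sub-funds.

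**Available trades.** Put $H_0=1$ and $H_t=H_{t-1}\|p_t\|_1/\min_i p_{t,i}$. Since $p_t^\top h_t\le p_t^\top h_{t-1}$, every feasible sequence has $h_t\le H_t\mathbf 1$. Define
$$K_t=\{q_J:\ q\text{ is affordable},\ q\ge -H_{t-1}\mathbf 1,\ \text{and } q_i\ge0\text{ for } i\notin J\text{ if }t\ge2\}.$$
This set is compact and convex and contains $0$. A sequence supported on $J$ from round 1 onward is feasible exactly when $0\le h_t\le h_{t-1}+q_t$ on $J$ with $q_t\in K_t$. If $|J|=1$, the sub-fund takes the largest trade in $K_t$. Otherwise we identify $J$ with $[m]$, where $m\ge2$, and proceed as follows.

**Accounts.** Fix $\delta\in(0,\frac12]$, and put
$$B=\lceil\log(1/\delta)\rceil+1,\qquad \Theta=[-B,B]^{m-1}\times\{0\}.$$
The sub-fund is a mixture of accounts of total mass one, each starting with holdings $\mathbf 1$. For a strictly positive *shadow price* $z\in\Delta(m)$, set
$$y=\log z-\log p_t,\qquad \sigma_t(z)=\max_{q\in K_t}z^\top q\ \ge 0 .$$
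An account with holdings $h$ has budget $Y=z^\top h$, plus any dividend. It splits this budget according to weights $\beta\in\Delta(m)$, and so demands the holdings $Y\beta/z$. There are three kinds of account.

- *Rebalancers* have total mass $\frac12$, spread uniformly over $\theta\in\Theta$. Each receives the dividend $2\sigma_t(z)$ and uses $\beta=b(\theta+y)$. At the quoted prices $p_t$, its demand has weights $b(\theta)$.
- The *harvester* has mass $\frac14$ and uses $\beta=u$.
- *Auditors* have total mass $\frac14$ and use $\beta=u+g(y)/(2m)$, for the functions $g$ defined next.

Let $\phi_{ij}=b_ib_j$, and let $\lfloor\theta\rfloor_k$ denote $\theta$ rounded down to $2^{-k}\mathbb Z^m$. Level $k\ge0$ has one auditor for each sign, each pair $i<j$ and each $\vartheta\in\Theta\cap2^{-k}\mathbb Z^m$, with
$$g(y)=\begin{cases}\pm\nabla\phi_{ij}(\vartheta+y),&k=0,\\ \pm2^{k-1}\big(\nabla\phi_{ij}(\vartheta+y)-\nabla\phi_{ij}(\lfloor\vartheta\rfloor_{k-1}+y)\big),&k\ge1.\end{cases}$$
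The auditors of level $k$ share mass $2^{-k}/8$ equally. We check in Section 6 that their weights lie in $\Delta(m)$.

**Clearing.** Let $D_t(z)$ be the total demand, weighted by mass, and let $h_{t-1}$ be the sub-fund's holdings. Lemma 1 provides $z_t$ and $q_t\in K_t$ with
$$D_t(z_t)=h_{t-1}+q_t.\tag{1}$$

**Algorithm 1** Universal Portfolios with Shadow Prices (UP-S)

```
Input: minimum weight δ
Open a sub-fund for each nonempty J ⊆ [n]
for t = 1, 2, ... do
    Observe p_t and C_t
    In each sub-fund, solve (1) and give every account its demand at z_t
        (if |J| = 1, take the largest trade in K_t)
    Trade to the average of the sub-funds' holdings
end for
```

**Theorem 1.** *UP-S is feasible. Suppose that it holds at most $N\ge1$ shares of each asset through round $T$, and let $\Lambda=\log N+n\log(24B)$. Then*
$$\operatorname{Reg}_\delta(T)\le\frac{n-1}{2}\log\min\{T,\Lambda\}+(n-1)\log(5n^{3/2}B)+n+2.\tag{2}$$

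*Proof Sketch.* No trade gains more than $\sigma_t$ at shadow prices, so each rebalancer dominates the corresponding benchmark. The harvester's holdings bound the variation of $\log z_t$. The auditors' holdings bound the correlation of its increments with the functions $\nabla\phi_{ij}(\theta+y_t)$. Together these bound the curvature in $\theta$ of the rebalancers' log-growth by $O_n(\Lambda)$ on every time interval. A cube of side about $\Lambda^{-1/2}$ around the benchmark therefore earns, on average, a constant fraction of its wealth. The full proof is in Section 6. □

In particular, for fixed $n$ and $\delta$, forcing the classical regret $\frac{n-1}2\log T-O(1)$ on UP-S requires letting it acquire $e^{\Omega(T)}$ shares.

## 4 Markets with Finite Capacity

### 4.1 Bounded Volume

We call costs *per-asset* if $C_t(q)=\sum_iC_{t,i}(q_i)$ with each $C_{t,i}(0)=0$. Returns are *$R$-bounded* if $p_{t}/p_{t-1}\in[1/R,R]^n$ for $t\ge2$.

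**Theorem 2.** *Suppose the market has volume limit $V$.*

*(i) For every $\delta\in(0,\frac12]$, UP-S has*
$$\operatorname{Reg}_\delta(T)\le\frac{n-1}2\log\min\{T,\log(3TV)\}+O_{n,\delta}(1).$$

*(ii) If costs are per-asset and returns are $R$-bounded, then UP-S with $\delta=(nR^2T)^{-n}$ has*
$$\operatorname{Reg}_0(T)\le\frac{3(n-1)}2\log\log(3RTV)+O(n\log n).$$

*Proof Sketch.* Holdings are at most $1+TV$. For (ii), we show that a benchmark can drop its very small positions and keep a constant fraction of its wealth. See Section 7. □

Power-law impact implies a volume limit when the assets have comparable prices. Suppose $C_t(q)\ge\sum_ip_{t,i}|q_i|^{1+\gamma}/V^\gamma$ for some $\gamma>0$; Almgren et al. [2005] estimate $\gamma=3/5$. Selling asset $j$ then raises at most $p_{t,j}V$ per round. If all ratios $p_{t,i}/p_{t,j}$ are at most $\Gamma$, Theorem 2 applies with volume limit $n\Gamma V$.

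### 4.2 Bounded Regret with Finitely Many Shares

Under a position limit we add a stopping rule. At the first round in which a sub-fund would exceed the limit, it scales down its trade so that its largest holding is exactly $N$. It never trades again.

**Theorem 3.** *Under position limit $N$, UP-S with stopping is feasible. At every $T$, its regret $\operatorname{Reg}_\delta(T)$ is at most the larger of $\log(2^n/\delta)$ and the right side of (2). In particular,*
$$\sup_T\operatorname{Reg}_\delta(T)\le\frac{n-1}2\log\log(3N)+O_{n,\delta}(1).$$

*Proof.* Scaled trades remain in $K_t$, and every sub-fund obeys the limit, so their average is feasible. Let $x\in\Delta_\delta$ have support $J$. If sub-fund $J$ has not stopped by round $T$, the proof of Theorem 1 applies to it unchanged. Otherwise it holds $N$ shares of some $i\in J$, so $W_T\ge2^{-n}Np_{T,i}$. The benchmark holds at most $N$ shares of $i$, and these make up at least a $\delta$ fraction of its wealth. Hence $W_T(x)\le Np_{T,i}/\delta$. □

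## 5 Lower Bounds

### 5.1 Optimality of the Rates

Theorems 2(i) and 3 are tight up to an additive constant, even when trading within the limit is free. The bounds below also hold for the expected regret of randomized algorithms.

**Theorem 4.** *Let $R>1$ and $0\le\delta\le\frac1{2n}$. Set $S=TV$ under volume limit $V$, and $S=N$ under position limit $N$. For every algorithm and every $T$, there is a market with that limit, per-asset costs and $R$-bounded returns in which*
$$\operatorname{Reg}_\delta(T)\ge\frac{n-1}2\log\min\{T,\log(3S)\}-O_{n,R}(1).$$

The term $(n-1)\log B$ in Theorem 1 is also necessary.

**Theorem 5.** *Let $0<\delta\le\frac1{2n}$. There is a constant $c_n$ such that, if $\min\{T,\log V\}\ge c_n(\log B)^2$, then for every algorithm there is a market with volume limit $V$ in which*
$$\operatorname{Reg}_\delta(T)\ge\frac{n-1}2\log\min\{T,\log V\}+(n-1)\log B-O_n(1).$$

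Both theorems are proved in Section 8. When $V\ge T$, Theorem 5 matches (2) up to $O_n(1)$. Taking $V=T$ and $\log B$ of order $\sqrt{\log T}$ gives $\operatorname{Reg}_0(T)=\Omega_n(\sqrt{\log T})$. So the two extra hypotheses of Theorem 2(ii) cannot both be dropped.

### 5.2 Uniform Averaging Does Not Adapt

The alternating market that Brown and Zhang use to exhibit non-concavity shows that a new algorithm is needed.

**Theorem 6.** *There is a two-asset market with proportional costs and volume limit 4 in which the uniform mixture of Blum and Kalai, and UP-M with $\Theta(T)$ equally spaced portfolios, have regret at least $\log T-O(1)$ against a single asset.*

*Proof.* Let prices alternate between $(1,1)$ and $(2,1)$. Let $C_t(q)=\frac13\sum_ip_{t,i}|q_i|$ for $\|q\|_\infty\le4$, and $\infty$ otherwise. A dollar sold then buys half a dollar.

The portfolio $(x,1-x)$ multiplies its wealth by $2/(2-x)$ on an up move and by $1/(1+x)$ on a down move. The product is $(1+x(1-x)/2)^{-1}$. Wealth thus stays at most 4, and the volume limit never binds. After round 1, all portfolios trade in the same direction, so netting saves nothing. Averaging $(1+x(1-x)/2)^{-\lfloor (T-1)/2\rfloor}$ over $[0,1]$, or over the grid, gives wealth $O(1/T)$. Holding only the second asset gives wealth $3/2$. □

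**Remaining questions.** For $\operatorname{Reg}_0$ in the setting of Theorem 2(ii), we place the coefficient of $(n-1)\log\log T$ between $\frac12$ and $\frac32$ but do not determine it. We do not know whether regret stays bounded under a position limit when $\delta=0$. Like the guarantee for UP-M, our results are information-theoretic: UP-S uses infinitely many accounts and exact fixed points, and we give no efficient implementation.

## References

R. Almgren, C. Thum, E. Hauptmann, and H. Li. Direct estimation of equity market impact. *Risk*, 18, 2005.

K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 22, 1954.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. In *COLT*, 1997.

W. Brown and Y. Zhang. Online portfolio selection with adversarial transaction costs. Manuscript.

T. Cover. Universal portfolios. *Mathematical Finance*, 1, 1991.

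R. Fernholz and B. Shay. Stochastic portfolio theory and stock market equilibrium. *Journal of Finance*, 37, 1982.

D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *COLT*, 2018.

S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares, and J. Taylor. Logical induction. arXiv:1609.03543, 2016.

P. Guasoni and M. Rásonyi. Hedging, arbitrage and optimality with superlinear frictions. *Annals of Applied Probability*, 25, 2015.

E. Hazan and S. Kale. An online portfolio selection algorithm with regret logarithmic in price variation. *Mathematical Finance*, 25, 2015.

R. Jézéquel, D. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

V. Jouanne, M. L. Santoni, and M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.

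E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory*, 66, 1995.

E. Ordentlich and T. Cover. The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research*, 23, 1998.

S. Pal and T.-K. L. Wong. Energy, entropy, and arbitrage. arXiv:1308.5376, 2013.

J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 30, 1984.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

## 6 Proofs for Section 3

Fix a sub-fund with $m\ge2$ assets. For $\phi=\phi_{ij}$ with $i<j$, we have $0\le\phi\le\frac14$. Writing $d=e_i+e_j-2b$, differentiation gives
$$\nabla\phi=\phi\,d,\qquad \nabla^2\phi=\phi\,(dd^\top-2\nabla^2A).$$
Here $|d^\top v|\le2\operatorname{osc}(v)$. Also $v^\top\nabla^2A\,v'$ is the covariance of $v$ and $v'$ under $b$, so its absolute value is at most $\operatorname{osc}(v)\operatorname{osc}(v')/4$. Therefore
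$$|\nabla\phi^\top v|\le\tfrac12\operatorname{osc}(v),\qquad |v^\top\nabla^2\phi\,v'|\le2\operatorname{osc}(v)\operatorname{osc}(v').\tag{3}$$
At level $k\ge1$ we have $\operatorname{osc}(\vartheta-\lfloor\vartheta\rfloor_{k-1})\le2^{-k}$. Hence every auditor satisfies $\mathbf 1^\top g=0$ and $\|g\|_\infty\le1$. Its weights lie in $\Delta(m)$ and are at least $1/(2m)$.

### 6.1 Clearing and Domination

**Lemma 1.** *In every round, (1) has a solution with $z_t>0$ and $q_t\in K_t$.*

*Proof.* By induction, the accounts' current holdings are uniformly bounded, and the harvester's are strictly positive. By dominated convergence, $D_t$ is continuous at every $z>0$. Dividends total $\sigma_t(z)$, so
$$z^\top D_t(z)=z^\top h_{t-1}+\sigma_t(z).$$
Let $E(z,q)=D_t(z)-h_{t-1}-q$, and let $Z_\epsilon=\{z\in\Delta(m):z\ge\epsilon\mathbf 1\}$ for $0<\epsilon<1/m$. On the compact convex set $Z_\epsilon\times K_t$, the correspondence
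$$(z,q)\mapsto\operatorname*{argmax}_{z'\in Z_\epsilon}z'^\top E(z,q)\ \times\ \operatorname*{argmax}_{q'\in K_t}z^\top q'$$
has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(z,q)$. There $z^\top E=0$, and so $z'^\top E\le0$ for all $z'\in Z_\epsilon$.

Taking $z'=u$ bounds $\|D_t(z)\|_1$ independently of $\epsilon$. The harvester alone contributes at least $c/z_i$ to the demand for asset $i$, where $c>0$ does not depend on $\epsilon$. So for small $\epsilon$, the point $z$ lies in the relative interior of $Z_\epsilon$. A linear function maximized there is constant on the simplex. Its value is $0$, so $E=0$. □

This proves feasibility. Write $y_t$ and $\sigma_t$ for the values at $z_t$, and $h^\theta_t$ for the holdings of rebalancer $\theta$.

**Lemma 2.** *If $h^*$ is feasible and rebalanced to $b(\theta)$ on $J$, with $\theta\in\Theta$, then $h_t^*\le h_t^\theta$ on $J$ for all $t$.*

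*Proof.* The two agree at $t=0$. By induction,
$$z_t^\top h^*_t\le z_t^\top h^*_{t-1}+\sigma_t\le z_t^\top h^\theta_{t-1}+2\sigma_t=z_t^\top h_t^\theta.$$
Both $h_t^*$ and $h_t^\theta$ are multiples of $b(\theta)/p_t$, so the inequality holds coordinatewise. □

### 6.2 Bounded Holdings Control the Shadow Price

Suppose the sub-fund holds at most $M\ge1$ shares of each asset through round $T$. Put
$$\xi_t=\log z_{t+1}-\log z_t,\qquad\omega_t=\operatorname{osc}(\xi_t),$$
$$\ell=\log\big(16m^2(3B)^{m-1}M\big),\qquad L=\min\{T,\ell\}.$$
Since $B\ge2$, we have $\ell\ge m\log6$.

**Lemma 3.** *We have $\sum_{t<T}\min\{\omega_t,\omega_t^2\}\le5m\ell$. For every auditor of level $k$ and every $\tau\le T$,*
$$\sum_{t<\tau}g(y_t)^\top\xi_t\le2m(\ell+km\log2).$$

*Proof.* Consider the harvester or an auditor, with mass $w$, weights $\beta_t$ and budgets $Y_t$. Then $Y_1=1$ and $Y_{t+1}=Y_t\,\beta_t^\top e^{\xi_t}$. Define
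$$I_t=\log(Y_t/m)-u^\top\log z_t.$$
The AM–GM inequality gives $I_1\ge0$. The account holds at least $Y_t/(2mz_{t,i})$ and at most $M/w$ shares of asset $i$. Averaging logarithms over $i$ gives $I_t\le\log(2M/w)$. Hence
$$\sum_{t<\tau}\Big(\log(\beta_t^\top e^{\xi_t})-u^\top\xi_t\Big)=I_\tau-I_1\le\log\frac{2M}w.\tag{4}$$

For the harvester, the right side is $\log(8M)\le\ell$. Replace the largest and smallest entries of $e^{\xi_t}$ by two copies of their mean, and apply AM–GM. This bounds the summand below by
$$\frac2m\log\cosh\frac{\omega_t}2\ \ge\ \frac{\min\{\omega_t,\omega_t^2\}}{5m}.$$
The last inequality follows from $\log\cosh s\ge s^2/2-s^4/12$ when $\omega_t\le1$, and then from convexity when $\omega_t\ge1$.

For an auditor, Jensen's inequality bounds the summand in (4) below by $(\beta_t-u)^\top\xi_t=g(y_t)^\top\xi_t/(2m)$. Level $k$ has at most $m^2(3B2^k)^{m-1}$ auditors, so $\log(2M/w)\le\ell+km\log2$. □

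**Lemma 4.** *For all $\theta\in\Theta$, $i<j$ and $1\le s\le T$,*
$$\Big|\sum_{t=s}^{T-1}\big(\phi_{ij}(\theta+y_t+\xi_t)-\phi_{ij}(\theta+y_t)\big)\Big|\le25mL.$$

*Proof.* The sum is at most $T/4$ in absolute value, so it suffices to prove the bound $25m\ell$. Let $g_k$ be the level-$k$ function with positive sign, pair $(i,j)$ and $\vartheta=\lfloor\theta\rfloor_k$. Telescoping gives
$$\nabla\phi_{ij}(\theta+y)=g_0(y)+\sum_{k\ge1}2^{1-k}g_k(y).$$
Both signs are audited, so for every $\tau\le T$, Lemma 3 gives
$$\Big|\sum_{t<\tau}\nabla\phi_{ij}(\theta+y_t)^\top\xi_t\Big|\le2m(3\ell+4m\log2)\le10m\ell.$$
The sum over $s\le t<T$ is a difference of two such sums, so it is at most $20m\ell$ in absolute value. By (3), the first-order Taylor remainder in round $t$ is at most $\min\{\omega_t,\omega_t^2\}$ in absolute value. By Lemma 3, these remainders total at most $5m\ell$. □

### 6.3 Proof of Theorem 1

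The budget of rebalancer $\theta$ satisfies $Y_{t+1}=Y_t\,b(\theta+y_t)^\top e^{\xi_t}+2\sigma_{t+1}$. Therefore
$$Y_T(\theta)=\sum_{s=1}^T\alpha_se^{F_s(\theta)},\qquad F_s(\theta)=\sum_{t=s}^{T-1}\big(A(\theta+y_t+\xi_t)-A(\theta+y_t)\big).$$
The coefficients $\alpha_1=1+2\sigma_1$ and $\alpha_s=2\sigma_s$ for $s\ge2$ are nonnegative and do not depend on $\theta$.

We have $v^\top\nabla^2A\,v=\sum_{i<j}\phi_{ij}\,(v_i-v_j)^2$ and $\sum_{i<j}(v_i-v_j)^2\le m^2\|v\|_\infty^2$. So Lemma 4 gives
$$|v^\top\nabla^2F_s\,v|\le25m^3L\|v\|_\infty^2\quad\text{throughout }\Theta.$$
Set $\rho=(25m^3L)^{-1/2}$, which is at most $1/14$.

Let $x\in\Delta_\delta$ have support $J$. Then $x=b(\theta)$ with $\theta_i=\log(x_i/x_m)\in[-B+1,B-1]$. For $v\in[-\rho,\rho]^{m-1}\times\{0\}$, the segment from $\theta-v$ to $\theta+v$ lies in $\Theta$, and so
$$F_s(\theta+v)+F_s(\theta-v)\ge2F_s(\theta)-1.$$
Applying AM–GM for each $s$ gives $Y_T(\theta+v)+Y_T(\theta-v)\ge2e^{-1/2}Y_T(\theta)$. Also $b(\theta\pm v+y_T)\ge e^{-2\rho}b(\theta+y_T)$. It follows that
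$$h_T^{\theta+v}+h_T^{\theta-v}\ge2e^{-1/2-2\rho}\,h_T^\theta\ge h_T^\theta.$$
The rebalancers in this cube have mass $\frac12(\rho/B)^{m-1}$. Integrate over $v$ and apply Lemma 2. For every feasible $h^*$ rebalanced to $x$, the sub-fund's holdings satisfy
$$h_T\ge\tfrac14\big(5m^{3/2}B\sqrt L\big)^{-(m-1)}h_T^*.\tag{5}$$
When $m=1$, the sub-fund satisfies $h_T\ge h_T^*$ directly.

UP-S holds at least $2^{-n}$ times the holdings of each sub-fund. We may therefore take $M=2^nN$. Since $16n^2/(3B)\le4^n$, this gives $\ell\le\Lambda$. Valuing (5) at $p_T$, and using $m\le n$ and $\log(4\cdot2^n)\le n+2$, proves (2). □

## 7 Proofs for Section 4

**Lemma 5.** *Suppose costs are per-asset and returns are $R$-bounded, and let $\kappa=1/(nR^2T)$. For every $x\in\Delta(n)$ there is $x'\in\Delta_{\kappa^n}$ with $W_T(x')\ge W_T(x)/(2e)$.*

*Proof.* Order the weights so that $x_1\ge\dots\ge x_n$. Let $m$ be the first index with $x_{m+1}<\kappa x_m$, or $m=n$ if there is none. Put $J=[m]$ and $\eta=\sum_{i>m}x_i$. Then
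$$x_m\ge\kappa^{n-1}/n\ge\kappa^n,\qquad \eta\le x_m/(R^2T),\qquad\eta\le\tfrac12.$$
Let $x'$ be the normalized restriction of $x$ to $J$.

Let $h$ be feasible and rebalanced to $x$, with trades $q_t$ and wealth $W_t$. Let $\bar h_t$ be $h_t$ with the coordinates outside $J$ set to zero. We claim that in each round $t\ge2$ one can move from $\bar h_{t-1}$ to $(1-1/T)\bar h_t$.

If $(1-1/T)\bar h_t\le\bar h_{t-1}$, no trade is needed. Otherwise some $j\in J$ has $(1-1/T)h_{t,j}>h_{t-1,j}$. This implies both $q_{t,j}>h_{t,j}/T$ and $W_t\ge W_{t-1}/R$. We modify $q_t$ in two ways.

- Cancel all trades outside $J$. This forfeits proceeds of at most $\sum_{i\notin J}p_{t,i}h_{t-1,i}\le\eta RW_{t-1}$.
- Reduce the purchase of $j$ by $h_{t,j}/T$. Since $C_{t,j}$ is nondecreasing on $[0,\infty)$, this saves at least $x_jW_t/T\ge x_mW_{t-1}/(RT)\ge\eta RW_{t-1}$.

The modified trade is affordable and reaches the target, which proves the claim.

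Affordable trades remain affordable when scaled down, and $\bar h_1$ is reachable in round 1. So $(1-1/T)^{t-1}\bar h_t$ is feasible and rebalanced to $x'$. Its final wealth is at least $(1-\eta)W_T/e$. □

*Proof of Theorem 2.* Part (i) is Theorem 1 with $N=1+TV$. For (ii), Lemma 5 gives $\operatorname{Reg}_0(T)\le\operatorname{Reg}_\delta(T)+\log(2e)$. With $\delta=\kappa^n$, both $B$ and $\Lambda$ are at most $n^{O(1)}\log(3RTV)$. Substituting into (2) gives the result. □

## 8 Proofs for Section 5

Our markets are generated from draws $j_1,\dots,j_k\in[n]$. Let $Q$ be the law under which the draws are independent and uniform.

**Lemma 6.** *Let $z_t>0$ be a $Q$-martingale with $z_1=u$ and $z_T=p_T$, such that every affordable trade in round $t$ has $z_t^\top q\le0$. Let $\mathcal X\subseteq\Delta_\delta$ be finite. Suppose there are laws $P_x$ and pairwise disjoint events $\mathcal E_x$, for $x\in\mathcal X$, such that $P_x(\mathcal E_x)\ge\frac12$ and $W_T(x)\ge dP_x/dQ$ on $\mathcal E_x$. Then every algorithm has $\operatorname{Reg}_\delta(T)\ge\log(|\mathcal X|/2)$ on some sequence of draws.*

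*Proof.* Feasibility gives $z_t^\top h_t\le z_t^\top h_{t-1}$. So $z_t^\top h_t$ is a supermartingale, and $\mathbb E_QW_T\le1$. If the regret is always at most $r$, then
$$1\ge e^{-r}\sum_x\mathbb E_Q\big[W_T(x)\mathbf 1_{\mathcal E_x}\big]\ge e^{-r}|\mathcal X|/2.$$
For a randomized algorithm, first apply Jensen's inequality over its internal randomness. □

### 8.1 Proof of Theorem 4

Under a position limit, take $C_t=0$. Under a volume limit, take $C_t(q)=0$ for $\|q\|_\infty\le V$, and $\infty$ otherwise. Constant prices $u$ force nonnegative regret, so we may assume that $T$ and $S$ exceed a constant depending on $n$ and $R$.

**The market.** Let $p_1=u$. For $t\le k$, where $k\le T-1$, set
$$p_{t+1}=p_t\otimes r_t,\qquad r_t=(1-a)\mathbf 1+an\,e_{j_t}.$$
Prices are constant afterwards. We require $a\le a_0$, where $a_0\le1/(2n)$ is a constant small enough to make returns $R$-bounded. Then $z_t=p_t$ is a $Q$-martingale.

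Consider $x$ with $\|x-u\|_\infty\le1/(2n)$. Under $P_x$, let the draws be independent with law $\nu_x=(1-a)u+ax$. Since $x^\top r_t=n\nu_x(j_t)$, free rebalancing to $x$ yields wealth $dP_x/dQ$, provided it respects the limit.

**Feasibility.** Free rebalancing has $h_1=nx$ and $h_{t+1,i}=h_{t,i}\,x^\top r_t/r_{t,i}$. We have $|x^\top r_t-r_{t,i}|\le an$ and $r_{t,i}\ge\frac12$, so
$$\mathbb E_{P_x}\frac{x^\top r_t}{r_{t,i}}=\mathbb E_Q\frac{(x^\top r_t)^2}{r_{t,i}}=1+\mathbb E_Q\frac{(x^\top r_t-r_{t,i})^2}{r_{t,i}}\in[1,\,1+2n^2a^2].$$
Each $h_{t,i}$ is thus a $P_x$-submartingale. By Doob's inequality and a union bound, with probability at least $\frac34$ all holdings stay below
$$G=6n\exp(2n^2a^2k).$$
On this event, the first trade has sup-norm at most $\frac12$, and all later trades have sup-norm at most $2anG\le G$.

**Identification.** By Chebyshev's inequality, with $P_x$-probability at least $\frac34$ the empirical law of the draws is within Euclidean distance $2/\sqrt k$ of $\nu_x$. Let $\mathcal E_x$ be the intersection of this event with the previous one.

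Take $\mathcal X$ to be a maximal set of the portfolios considered whose pairwise distances exceed $4/(a\sqrt k)$. The events $\mathcal E_x$ are disjoint, and a volume bound gives $|\mathcal X|=\Omega_n((a^2k)^{(n-1)/2})$. Lemma 6 then gives regret at least
$$\frac{n-1}2\log(a^2k)-O_n(1),$$
provided $G\le N$ under a position limit, or $2anG\le V$ under a volume limit.

**Parameters.**

- For position limit $N$, take $a=a_0$ and $k=\min\{T-1,\lfloor\log N\rfloor\}$. Then $G\le6n\sqrt N\le N$.
- For volume limit $V\ge T$, make the same choice with $V$ in place of $N$. Here $\log V\ge\frac12\log S$.
- For volume limit $V<T$, take $k=T-1$ and $a^2k=(\log T)/(8n^2)$. For large $T$, we have $a\le a_0$ and $2anG=O_n(T^{-1/4}\sqrt{\log T})\le1$. Here $\log T\ge\frac12\log S$.

In each case $a^2k=\Omega_{n,R}(\min\{T,\log(3S)\})$. □

### 8.2 Proof of Theorem 5

All costs below are infinite when $\|q\|_\infty>V$. Round 1 has $p_1=z_1=u$ and free trading. It is followed by $k$ *probes*, after which prices are constant and trading is free. A probe has a parameter $y\in\mathbb R^n$, which may depend on earlier draws, and lasts two rounds.

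1. Keep $z$ fixed, quote $p=z\otimes e^{-y}$, and charge $C(q)=\max\{0,(z-p)^\top q\}$. Within the volume limit, a trade is affordable exactly when $p^\top q\le0$ and $z^\top q\le0$.
2. Draw $j$, multiply $z$ coordinatewise by $\frac12(\mathbf 1+ne_j)$, quote $p=z$, and charge nothing.

The process $z$ satisfies the conditions of Lemma 6.

**Benchmark wealth.** Suppose $x=b(\theta)$ enters a probe with holdings $h=Wx/z$. In the first round it moves to $h'=W'x/p$, where $W'=W/(x^\top e^y)$. This preserves its value at prices $z$. By Cauchy–Schwarz,
$$p^\top h'=W'\le W\,x^\top e^{-y}=p^\top h,$$
so the trade is affordable if it is within the volume limit. The whole probe multiplies wealth by $n\nu(j)$, where
$$\nu=\tfrac12u+\tfrac12b(\theta+y).$$
Let $P_x$ give each draw this conditional law.

Holdings and trades never exceed $n(n+1)^k$. We can therefore choose $k=\Theta_n(\min\{T,\log V\})$ so that $2k+1\le T$ and the limit never binds. Then $W_T(x)\ge dP_x/dQ$ on every sequence. For large enough $c_n$, the number $k$ exceeds any required multiple of $(\log B)^2$.

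Restrict $\theta$ to $[-B',B']^{n-1}\times\{0\}$, where $B'=\frac12\log\frac1{n\delta}=\Theta_n(B)$. Then $b(\theta)\in\Delta_\delta$.

**Locating $\theta$.** To compare $\theta_i$ with a threshold $c$, set $y_i=-c$ and $y_n=0$, and set all other coordinates of $y$ to $-B-\log(10n)$. Assets $i$ and $n$ then carry at least $\frac9{10}$ of the mass of $b(\theta+y)$. If $|\theta_i-c|\ge1$, then $\nu(i)-\nu(n)$ has the sign of $\theta_i-c$, and its magnitude is at least $\frac9{20}\tanh\frac12>\frac15$.

By Hoeffding's inequality, $O_n(\log B)$ probes find this sign with error probability at most $1/(4n\lceil\log_2B\rceil)$. Perform $\lceil\log_2B\rceil$ bisection steps on each coordinate $i<n$. If no test errs, $\theta_i$ stays within distance 1 of the current interval. So at most $k/2$ probes yield $\tilde\theta$, with $\tilde\theta_n=0$, such that $\|\theta-\tilde\theta\|_\infty\le2$ with probability at least $\frac34$.

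**Refining $\theta$.** Use $y=-\tilde\theta$ in all remaining probes. Choose $v\in[-2,2]^{n-1}\times\{0\}$ so that $\frac12u+\frac12b(v)$ is closest to the empirical law of these draws, and set $\hat\theta=\tilde\theta+v$. On this cube $b$ has a Lipschitz inverse, because $v_i=\log(b_i/b_n)$ and $b_i\ge e^{-4}/n$. By Chebyshev's inequality, there is a constant $c'_n$ such that the event
$$\mathcal E_x=\{\|\hat\theta-\theta\|_\infty\le c'_n/\sqrt k\}$$
has $P_x$-probability at least $\frac12$.

These events are disjoint when $\theta$ ranges over a grid of spacing $3c'_n/\sqrt k$. The grid has $\Omega_n((B\sqrt k)^{n-1})$ points, and Lemma 6 completes the proof. □
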